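\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\bK}{\mathbf K}
\newcommand{\bA}{\mathbf A}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\G}{\mathcal G}
\newcommand{\CalO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\title{\bf Kernel Packets on Scattered Designs: The Optimal Sparsity of Exact Factorizations for Product Mat\'ern Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel packets give an exact factorization $\bK\bA=\bPhi$ of a half-integer Mat\'ern correlation matrix with $\CalO(n)$ non-zero entries, provided that the $n$ inputs lie on a line or a full grid. We determine how sparse such a factorization can be for scattered inputs. Consider a product Mat\'ern correlation in dimension $d\ge2$ with half-integer smoothness parameters $\nu_1,\ldots,\nu_d$, and let $q=\prod_i(2\nu_i+1)$. For $n$ independent random inputs, we prove that the least number of non-zero entries in $\bA$ and $\bPhi$, over all invertible $\bA$, is $n^{2-(q+1)/(dq+1)}$ up to logarithmic factors. For the product exponential correlation in the plane this is $n^{13/9}$. Thus no choice of packets has nearly linear size. At the same time, the existing multi-dimensional packets are not optimal: they need $n^{2-1/d-o(1)}$ entries, and we improve on the exponent $2-1/d$ for every design.
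\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian process (GP) regression is a standard tool in computer experiments, spatial statistics and machine learning \citep{santner,rasmussen}. Its cost is governed by the $n\times n$ correlation matrix $\bK$ of the inputs, which is dense. Most scalable methods replace $\bK$ by an approximation. The kernel packet (KP) method of \citet{chen} changes the basis instead. For a one-dimensional Mat\'ern correlation with half-integer smoothness, it finds banded matrices $\bA$ and $\bPhi$ for which $\bK\bA=\bPhi$ holds exactly.

Tensor products carry this method to grid-based designs, and \citet{chen} note that their algorithm does not apply to other designs in several dimensions. Later, \citet{ding} constructed packets for product correlations at scattered inputs. This raises the question of how much of the one-dimensional sparsity survives. Showing that one construction is dense would not answer it, because a packet may combine many distant kernel functions, and cancellations among them can shrink its support.

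In this work we answer the question for random designs, in every dimension and for all half-integer smoothness parameters $\nu_1,\ldots,\nu_d$. Put
\begin{equation}\label{eq:gamma}
q=\prod_{i=1}^d(2\nu_i+1),\qquad k=q+1,\qquad \gamma=\frac{q+1}{dq+1},\qquad \gamma'=\frac{q+d}{d(q+d-1)+1}.
\end{equation}
For $d\ge2$ we have $1/d<\gamma'<\gamma<1$. Up to logarithmic factors, our results are as follows.
\begin{itemize}
\item On a random design, every factorization $\bK\bA=\bPhi$ with $\bA$ invertible has at least $n^{2-\gamma}$ non-zero entries. In every basis, at least $n^{1-\gamma}$ basis functions are non-zero at an average prediction point.
\item Both bounds are attained by a triangular matrix $\bA$ with polylogarithmically many non-zero entries per column.
\item If each packet combines fewer than $2k$ kernel functions, as the existing ones do, then $n^{2-1/d}$ entries are needed on a random design.
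\item Every design admits a factorization with $\CalO(n^{2-\gamma'})$ non-zero entries.
\end{itemize}

Sections \ref{sec:review} and \ref{sec:existing} review the KP factorization and related work. Section \ref{sec:theory} states the lower bounds, and Section \ref{sec:constr} presents the constructions. Extensions and open questions are discussed in Sections \ref{sec:ext} and \ref{sec:conc}. Appendix \ref{app:tools} collects probabilistic tools, and Appendix \ref{app:proofs} contains the proofs of the theorems.

\subsection{A Review of the KP Factorization}\label{sec:review}

Write $x=(x^{(1)},\ldots,x^{(d)})$ for a point of $\R^d$. The product Mat\'ern correlation with $\nu_i\in\{1/2,3/2,\ldots\}$ has the form
\begin{equation}\label{eq:matern}
K(x,y)=\prod_{i=1}^dP_i\big(|x^{(i)}-y^{(i)}|\big)\exp\big\{-c_i|x^{(i)}-y^{(i)}|\big\},
\end{equation}
where $c_i>0$ and $P_i$ is a polynomial of degree exactly $\nu_i-1/2$ \citep[Section 4.2]{rasmussen}. A \emph{design} is a set of $n$ distinct points $x_1,\ldots,x_n$, and $\bK=[K(x_l,x_j)]_{l,j=1}^n$.

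Any invertible matrix $\bA$ defines a basis $\phi_j=\sum_lA_{lj}K(\cdot,x_l)$ of the span of the kernel functions. With $\bPhi=[\phi_j(x_l)]_{l,j}$ we have
\begin{equation}\label{eq:fact}
\bK\bA=\bPhi .
\end{equation}
For a centered GP with observations $\mathbf Y$, the conditional mean at $x^*$ is $(\phi_1(x^*),\ldots,\phi_n(x^*))\bPhi^{-1}\mathbf Y$, and $\det\bK=\det\bPhi/\det\bA$. Storage is therefore determined by the sparsity of $\bA$ and $\bPhi$. The number of terms in a prediction is the number of $j$ with $\phi_j(x^*)\ne0$. For $d=1$, \citet{chen} combine $k=2\nu+2$ consecutive kernel functions into a compactly supported one, which is an exponential B-spline in the language of spline theory \citep{schumaker}. This gives $\CalO(n)$ storage and $\CalO(1)$ terms per prediction, in agreement with the value $\gamma=1$ that \eqref{eq:gamma} takes at $d=1$.

\subsection{Comparisons with Existing Results}\label{sec:existing}

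Table \ref{tab:comp} compares the exponents. We know of no earlier superlinear lower bound for \eqref{eq:fact} with the correlation \eqref{eq:matern} that allows all invertible $\bA$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & & Full grid & Random design, & Random design, & Every design\\
$d$ & $\nu$ & \citep{chen} & packets of degree $k$ & all packets & \\
 & & (optimal) & (lower bound) & (optimal) & (upper bound)\\
\hline
2 & $1/2$ & $1$ & $3/2$ & $13/9$ & $16/11$\\
2 & $3/2$ & $1$ & $3/2$ & $49/33$ & $52/35$\\
2 & $5/2$ & $1$ & $3/2$ & $109/73$ & $112/75$\\
3 & $1/2$ & $1$ & $5/3$ & $41/25$ & $51/31$\\
\hline
\end{tabular}
\caption{The exponent of $n$ in the number of non-zero entries in \eqref{eq:fact}, when all $\nu_i=\nu$. The last three columns are proved in this work.}\label{tab:comp}
\end{table}

\noindent\textbf{Packets for scattered inputs}: The closest earlier work is that of \citet{ding}, who impose the tensor product of the one-dimensional KP equations at scattered points. In our notation these are the $q$ equations \eqref{eq:KP} below, which can be solved on any $k$ points. The resulting function vanishes outside a cross formed by $d$ slabs. We take these equations from their work and use their solutions as building blocks. Theorem \ref{thm:few} shows that the building blocks alone cannot reach the optimal size. Packets have also been used for additive correlations \citep{zou}, where each coordinate is factorized separately.

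\smallskip\noindent\textbf{Structured designs}: Exact methods exist for sparse grids \citep{plumlee,chen}, and for additive kernels on incomplete grids \citep{hojlund}. They rely on many inputs having a coordinate in common, which does not happen in a random design.

\smallskip\noindent\textbf{Fast multiplication}: \citet{langrene} multiply $\bK$ by a vector exactly in $\CalO(n(\log n)^{d-1})$ operations for arbitrary inputs. Together with Theorem \ref{thm:lower}, this shows that $\bK$ can be applied in far fewer operations than there are entries in any factorization \eqref{eq:fact} on a random design.

\smallskip\noindent\textbf{Approximate sparsity}: Samplets \citep{samplets} also use signed measures with vanishing moments on scattered data. They compress kernel matrices by discarding small entries. Here we count exact zeros only.

\section{Theory of Kernel Packets on Scattered Designs}\label{sec:theory}

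From now on, $d\ge2$ and the correlation \eqref{eq:matern} are fixed. A \emph{random design} consists of $n$ independent points in $[0,1]^d$ with a common density that lies between $1/\Lambda$ and $\Lambda$, for a fixed $\Lambda\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $d$, $q$ and $\Lambda$, and may change from line to line. ``With high probability'' means with probability tending to one as $n\to\infty$. All boxes are axis-parallel. Proofs are given in Appendix \ref{app:proofs}.

\subsection{Definitions and Moment Equations}

For $a\in\R^n$ let $\phi_a=\sum_ja_jK(\cdot,x_j)$. The \emph{centers} of $\phi_a$ are the points $x_j$ with $a_j\ne0$, and its \emph{degree} is the number of centers. Let
\[
v(\phi_a)=\vol\{x\in[0,1]^d:\phi_a(x)\neq0\}.
\]

\begin{definition}\label{def:fact}
A \emph{KP factorization} is an identity \eqref{eq:fact} with $\bA$ invertible. Its \emph{size} is $\nnz(\bA)+\nnz(\bPhi)$, where $\nnz$ counts non-zero entries. Its \emph{overlap} is $\sum_{j=1}^nv(\phi_j)$.
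\end{definition}

The overlap is the expected number of basis functions that are non-zero at a uniformly distributed prediction point. Definition \ref{def:fact} does not restrict the degrees, the shapes of the supports, or the way in which $\bA$ is computed from the design.

For a sign vector $\eps\in\{\pm1\}^d$, let $h_\eps(y)$ be the vector with entries
\[
\prod_{i=1}^d(y^{(i)})^{l_i}\exp\{\eps_ic_iy^{(i)}\},\qquad 0\le l_i\le\nu_i-1/2 .
\]
Stacking these $2^d$ vectors gives $h(y)\in\R^q$. The KP equations of \citet{chen} for $d=1$, and of \citet{ding} for general $d$, are
\begin{equation}\label{eq:KP}
\sum_ja_jh(x_j)=0 .
\end{equation}
A function with a small support must satisfy many local versions of \eqref{eq:KP}. Call $x$ a \emph{null point} of $\phi_a$ if $\phi_a$ vanishes in a neighborhood of $x$, and $x^{(i)}\ne p^{(i)}$ for every center $p$ and every $i$.

\begin{theorem}\label{thm:moment}
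The points of $[0,1]^d$ that are not null points of $\phi_a$ form a set of volume $v(\phi_a)$. If all $2^d$ corners of a box $B$ are null points, then $\sum_{x_j\in B}a_jh(x_j)=0$.
\end{theorem}

In a random design, any $q$ of the vectors $h(x_j)$ are linearly independent almost surely. A box with null corners therefore contains either no center or at least $k$ centers.

\subsection{Lower Bounds}

Our first bound concerns a single function, of arbitrary degree.

\begin{theorem}\label{thm:support}
For a random design, the following holds with high probability. For all but at most $n^{\gamma}(\log n)^3$ of the design points $p\in(1/4,3/4]^d$, every $\phi_a$ that has $p$ as a center satisfies
\[
v(\phi_a)\ge n^{-\gamma}(\log n)^{-d-3}.
\]
\end{theorem}

The idea of the proof is that a randomly shifted sparse grid misses a set of small volume. By Theorem \ref{thm:moment}, every dyadic box of that grid then contains no center or at least $k$ centers. This forces the centers to cluster in all aspect ratios at once, and we show that few points of a random design belong to such a configuration. Passing from one function to a basis gives the main lower bound.

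\begin{theorem}\label{thm:lower}
For a random design, with high probability, every KP factorization has size at least $c\,n^{2-\gamma}(\log n)^{-d-4}$ and overlap at least $c\,n^{1-\gamma}(\log n)^{-d-3}$.
\end{theorem}

In one dimension, packets of the lowest degree $k$ suffice for the optimal size. The next theorem, together with Theorem \ref{thm:upper}, shows that this fails in higher dimensions.

\begin{theorem}\label{thm:few}
For a random design, with high probability, every KP factorization whose basis functions all have degree less than $2k$ has size at least $c\,n^{2-1/d}(\log n)^{-d-2}$.
\end{theorem}

\section{Kernel Packet Constructions}\label{sec:constr}

\subsection{Random Designs}

Solving \eqref{eq:KP} on $k$ neighboring points gives a function supported on $d$ slabs, each of width about $n^{-1/d}$. To do better, choose the $k$ points in a tube of width $w\ll n^{-1/d}$ parallel to the first axis. Then $d-1$ of the slabs have width $w$. The slab orthogonal to the tube has a larger width $Rw$.

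We cancel most of this thick slab by adding packets from other tubes, at distance at most $1/R$, whose centers lie within $\sqrt R\,w$ of its two faces. What remains of the slab is a region of volume $\CalO(w)$ and a bounded number of slabs of width $\sqrt R\,w$. These are cancelled in the same way. After $\CalO(\log\log n)$ rounds, all slabs have width $\CalO(w)$. The required tubes exist as soon as $w$ is slightly larger than $n^{-\gamma}$.

\begin{theorem}\label{thm:upper}
For a random design, with high probability, there is a KP factorization of size at most $n^{2-\gamma}(\log n)^C$ and overlap at most $n^{1-\gamma}(\log n)^C$. Its matrix $\bA$ is upper triangular with unit diagonal, and has at most $(\log n)^C$ non-zero entries in each column.
\end{theorem}

\begin{corollary}
For a random design, with high probability, the least size of a KP factorization is $n^{2-\gamma}$ and the least overlap is $n^{1-\gamma}$, both up to a factor $(\log n)^{\pm C}$.
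\end{corollary}

\begin{remark}
The width $w=n^{-\gamma}$ solves $w^{-(d-1)}(nw^d)^k=1$. It is the scale at which a typical slab of width $w$ first contains a cube of side $w$ with $k$ design points.
\end{remark}

\subsection{Arbitrary Designs}

In an arbitrary design, the tubes needed to correct a given packet may not exist. However, the pigeonhole principle always provides many tubes whose points have nearly the same first coordinates, and their packets can correct one another. The counting is of the kind used by \citet{kst} to find complete bipartite subgraphs.

\begin{theorem}\label{thm:all}
Every design of $n$ points in $\R^d$ admits a KP factorization of size at most $Cn^{2-\gamma'}$ whose basis functions have degree at most $k(q^2+1)$.
\end{theorem}

By Theorems \ref{thm:lower} and \ref{thm:all}, the exponent for the worst design lies between $2-\gamma$ and $2-\gamma'$. These two numbers differ by less than $q^{-2}$.

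\section{Extensions}\label{sec:ext}

\subsection{Noisy Data}

Independent noise replaces $\bK$ by $\bK+\mathbf D$ for a diagonal matrix $\mathbf D$. Since $(\bK+\mathbf D)\bA=\bPhi+\mathbf D\bA$, the number of non-zero entries on the right-hand side changes by at most $\nnz(\bA)$. Hence the size changes by a factor of at most two, and all our bounds hold for noisy data.

\subsection{Other Correlation Functions}

The proofs use \eqref{eq:matern} only through Lemma \ref{lem:rep}, which writes $K$ on each orthant as a finite sum of products of independent analytic functions. They apply unchanged to any kernel with such a representation, with $q$ the total number of terms. For example, the Brownian sheet covariance $\prod_i\min(x^{(i)},y^{(i)})$ has $q=2^d$.

\section{Conclusions and Discussion}\label{sec:conc}

We have determined the optimal size and overlap of the KP factorization on random designs, up to logarithmic factors. The linear size found by \citet{chen} cannot be extended to scattered inputs in any dimension $d\ge2$. The best possible exponent is nevertheless smaller than $2-1/d$, by an amount that depends on the smoothness.

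The lower bounds concern the exact identity \eqref{eq:fact}. They do not rule out approximate factorizations, products of more than two sparse matrices, or other fast algorithms. The constructions are in exact arithmetic, and we have not bounded the condition number of $\bA$. The exact exponent for the worst design, which lies in $[13/9,16/11]$ when $d=2$ and $\nu_1=\nu_2=1/2$, remains open.

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Probabilistic Tools}\label{app:tools}

\begin{lemma}\label{lem:basic}
A random design has the following properties.
\begin{enumerate}
\item Almost surely, no two points share a coordinate, and any $q$ of the vectors $h(x_j)$ are linearly independent.
\item With high probability, every closed box $B\subset[0,1]^d$ contains at most $C(n\vol B+\log n)$ design points.
\end{enumerate}
\end{lemma}

\begin{proof}
The entries of $h$ are linearly independent analytic functions. Hence $\det[h(y_1),\ldots,h(y_q)]$ is analytic and not identically zero, so its zero set has measure zero. This gives Part 1.

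Every box $B$ lies in a box with corners in $\{0,1/n,\ldots,1\}^d$ and volume at most $\vol B+2d/n$. There are at most $(n+1)^{2d}$ such boxes. A binomial variable with mean $m$ is at least $r$ with probability at most $2^{-r}$ when $r\ge6m$ \citep[Theorem 4.4]{mu}. A union bound gives Part 2.
\end{proof}

We assume Part 1 whenever the design is random. The next lemma converts volumes into counts. Its proof is a sample compression argument in the sense of \citet{floyd}.

\begin{lemma}\label{lem:compress}
For a random design, with high probability, every $a\in\R^n$ satisfies
\[
v(\phi_a)\le\frac{12\Lambda\log n}{n}\,\big|\supp a\cup\supp\bK a\big| .
\]
\end{lemma}

\begin{proof}
For index sets $S$ and $Z$, let $V_S=\operatorname{span}\{K(\cdot,x_j):j\in S\}$. Let $W(S,Z)$ be the set of $x\in[0,1]^d$ at which some $f\in V_S$ with $f(x_j)=0$ for all $j\in Z$ is non-zero. This set is relatively open and depends only on the points indexed by $S\cup Z$.

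Given $a\neq0$, let $S=\supp a$, $T=S\cup\supp\bK a$ and $t=|T|$. We may assume $t\le n/4$, since otherwise the bound exceeds one. As $\dim V_S\le t$, there is a set $Z$ of at most $t$ indices outside $T$ whose evaluation functionals on $V_S$ span those of all indices outside $T$. Then $W(S,Z)$ contains no $x_j$ with $j\notin T$. It also contains every point of the cube at which $\phi_a\ne0$.

Now fix $t$ and a triple $(S,T,Z)$, and condition on the points indexed by $T\cup Z$. If $\vol W(S,Z)>12\Lambda t(\log n)/n$, then the remaining points, of which there are at least $n/2$, all miss $W(S,Z)$ with probability at most $n^{-6t}$. There are at most $2^tn^t(n+1)^t\le n^{4t}$ triples. The total failure probability is at most $\sum_{t\ge1}n^{-2t}$, which tends to zero.
\end{proof}

\section{Technical Proofs}\label{app:proofs}

We will use the relations
\begin{equation}\label{eq:rel}
\frac1\gamma=d-\frac{d-1}{k},\qquad k\ge2^d+1\ge2d,\qquad(2d+1)\gamma<3 .
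\end{equation}
The last inequality is equivalent to $q>2$.

\subsection{Algebraic Properties}

\begin{lemma}\label{lem:rep}
There are vectors $g_\eps(x)$ of analytic functions such that
\[
K(x,y)=g_\eps(x)^Th_\eps(y)\quad\text{whenever }\eps_i(x^{(i)}-y^{(i)})\ge0\text{ for all }i .
\]
The $q$ entries of $(g_\eps)_\eps$ are linearly independent on every non-empty open set, and so are those of $h$.
\end{lemma}

\begin{proof}
In one coordinate, if $\eps(x-y)\ge0$, Taylor's formula gives
\[
P(|x-y|)e^{-c|x-y|}=\sum_{l=0}^{\nu-1/2}\Big[\frac{(-\eps)^l}{l!}(D^lP)(\eps x)\,e^{-\eps cx}\Big]\,y^le^{\eps cy}.
\]
The derivatives $D^lP$ form a basis of the polynomials of degree at most $\nu-1/2$, and the functions $x^le^{\pm cx}$ are linearly independent on every interval. Taking products over the coordinates proves the lemma.
\end{proof}

Let $O_\eps(x)$ be the orthant of all $y$ with $y^{(i)}\le x^{(i)}$ when $\eps_i=1$ and $y^{(i)}>x^{(i)}$ when $\eps_i=-1$. These $2^d$ orthants partition $\R^d$. For a finitely supported $\R^q$-valued measure $\mu$, split into blocks $\mu_\eps$ in the same way as $h$, define
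\begin{equation}\label{eq:pot}
(\G\mu)(x)=\sum_\eps g_\eps(x)^T\mu_\eps\big(O_\eps(x)\big).
\end{equation}
Writing $\delta_y$ for the unit mass at $y$, Lemma \ref{lem:rep} says that $\G(h(y)\delta_y)=K(\cdot,y)$.

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Let $\mu=\sum_ja_jh(x_j)\delta_{x_j}$, so that $\phi_a=\G\mu$. The coordinate hyperplanes through the centers cut $\R^d$ into open cells. On each cell the vectors $\mu_\eps(O_\eps(x))$ are constant, so $\phi_a$ is analytic there. Hence either all points of the cell are null, or none is and $\phi_a\neq0$ almost everywhere in the cell. This proves the first claim.

At a null point $x$, the linear independence in Lemma \ref{lem:rep} gives $\mu_\eps(O_\eps(x))=0$ for every $\eps$. No center lies on the boundary of $B$. For each fixed $\eps$, inclusion--exclusion expresses $\mu_\eps(B)$ as a signed sum of the vectors $\mu_\eps(O_\eps(x))$ over the corners $x$ of $B$. Thus $\mu(B)=0$.
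\end{proof}

Call a measure $\mu$ \emph{$w$-small} if $\G\mu$ vanishes on $[0,1]^d$ outside a union of $d$ closed boxes, each of volume at most $w$. In the next lemma, a point of the cube is also written as $(t,y)$ with $t\in[0,1]$ and $y\in[0,1]^{d-1}$.

\begin{lemma}\label{lem:small}
Let $\xi\in\R^q$.
\begin{enumerate}
\item If $\|p-p'\|_\infty\le w$, then $\xi(\delta_p-\delta_{p'})$ is $w$-small.
\item If $|t-t'|\,\|y-y'\|_\infty\le w$, then $\xi(\delta_{(t,y)}-\delta_{(t',y)}-\delta_{(t,y')}+\delta_{(t',y')})$ is $w$-small.
\end{enumerate}
\end{lemma}

\begin{proof}
In Part 1, $p$ and $p'$ lie in the same orthant of $x$ unless some $x^{(i)}$ lies in the closed interval between $p^{(i)}$ and $p'^{(i)}$. In Part 2, the measure is $\xi\,(\delta_t-\delta_{t'})\otimes(\delta_y-\delta_{y'})$. It gives zero mass to every orthant of $x$ unless $x^{(1)}$ lies between $t$ and $t'$, and some other coordinate of $x$ lies between the corresponding coordinates of $y$ and $y'$. These points form $d-1$ boxes of volume at most $w$.
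\end{proof}

\subsection{Results for the Supports}

For a shift $u\in[0,1/4]^d$, let $Q_u=u+(0,3/4]^d$. This cube lies in $[0,1]^d$ and contains the \emph{central cube} $(1/4,3/4]^d$. Dividing its $i$th side into $2^{l_i}$ equal half-open intervals gives the \emph{dyadic boxes} of \emph{shape} $(l_1,\ldots,l_d)$ and \emph{level} $l_1+\cdots+l_d$. The corners of the dyadic boxes up to a given level form a sparse grid \citep{smolyak}. We will choose $u$ at random, a familiar device in geometric algorithms \citep{arora}.

Fix an integer $L\ge1$. An \emph{$(i,l)$-slab} is a dyadic box of shape $le_i$, where $e_i$ is the $i$th unit vector and $1\le l\le L$. For a finite set $U\subset Q_u$, let $H_i(U)$ be the number of $(i,l)$-slabs that meet $U$, summed over $l=1,\ldots,L$.

\begin{definition}\label{def:cluster}
A set $U\subset Q_u$ of $s\ge1$ points is a \emph{$u$-cluster} if the following two conditions hold.
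\begin{enumerate}
\item $\sum_{i=1}^dH_i(U)\le L\big((d-1)s/k+1\big)$.
\item For each $i$, the points of $U$, sorted by their $i$th coordinates, split into consecutive groups of at least $k$ points. Each group lies in one $(i,L)$-slab, and the ranges of the $i$th coordinate over the groups have total length at most $2^{-L}$.
\end{enumerate}
\end{definition}

The first condition determines the exponent. The second is needed to control clusters with many points. We obtain the first from a purely combinatorial lemma.

\begin{lemma}\label{lem:comb}
Let $S\subset Q_u$ be finite, and suppose that every dyadic box of level at most $L+1$ contains no point or at least $k$ points of $S$. Then every $p\in S$ lies in a set $U\subset S$ that satisfies Condition 1 of Definition \ref{def:cluster} and contains $S\cap B$ for every level-$L$ box $B$ that meets $U$.
\end{lemma}

\begin{proof}
Form a graph on the level-$L$ boxes that meet $S$, joining two boxes if they share at least $k$ points of $S$. We first note that all level-$L$ boxes containing a given point of $S$ lie in one component. Indeed, two such boxes of shapes $l$ and $l+e_i-e_j$ intersect in a box of level $L+1$ that meets $S$, so they are adjacent. Any two shapes of level $L$ are connected by such moves.

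Let $U$ be the set of points of $S$ covered by the component that contains the boxes through $p$, and let $s=|U|$. By the previous paragraph, $U$ contains $S\cap B$ for every level-$L$ box $B$ that meets $U$. In particular, every slab that meets $U$ contains at least $k$ points of $U$.

List the boxes of the component as $B_1,B_2,\ldots$, so that each box after the first is adjacent to an earlier one. Let $D_0$ consist of $k$ points of $S\cap B_1$, and let
\[
D_j=(S\cap B_j)\setminus(D_0\cup\cdots\cup D_{j-1}),\qquad j\ge1 .
\]
Then $\sum_{j\ge1}|D_j|=s-k$, and each $B_j$ contains at least $k$ points of $D_0\cup\cdots\cup D_{j-1}$. We claim that every slab $\Sigma$ that meets $U$ satisfies
\begin{equation}\label{eq:slab}
|U\cap\Sigma|\ge k+\sum_{j\ge1:\ B_j\subset\Sigma}|D_j| .
\end{equation}
If no $B_j$ lies in $\Sigma$, this was shown above. Otherwise, the first $B_j$ in $\Sigma$ supplies $k$ points that belong to none of the sets in the sum.

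Sum \eqref{eq:slab} over all slabs that meet $U$. Each point lies in $dL$ slabs. A box of shape $(l_1,\ldots,l_d)$ and level $L$ lies in exactly $l_1+\cdots+l_d=L$ slabs. Hence
\[
dLs\ge k\sum_iH_i(U)+L(s-k),
\]
which is Condition 1.
\end{proof}

Put $v_L=8^{-d}(L+2)^{-d}2^{-L-3}$.

\begin{lemma}\label{lem:shift}
Suppose that the design satisfies Part 1 of Lemma \ref{lem:basic}. Let $p$ be a center of $\phi_a$ in the central cube, and suppose that $v(\phi_a)\le v_L$. If $u$ is uniform on $[0,1/4]^d$, then with probability at least $1/2$ the point $p$ belongs to a $u$-cluster of design points.
\end{lemma}

\begin{proof}
The dyadic boxes of level at most $L+1$ have at most $2^d(L+2)^d2^{L+1}$ corners. Each corner is uniform on a subcube of $[0,1]^d$ of volume $4^{-d}$. By Theorem \ref{thm:moment}, it fails to be null with probability at most $4^dv_L$. So all corners are null with probability at least $3/4$.

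For each $i$, consider the $2^{d-1}$ edges of the closure of $Q_u$ that are parallel to the $i$th axis. Let $E_i$ be the set of $t\in[u^{(i)},u^{(i)}+3/4]$ for which the point with $i$th coordinate $t$ on at least one of these edges is not null. By Fubini's theorem, the expected measure of $E_i$ is at most $2^{d-1}4^{d-1}v_L$. By Markov's inequality, some $E_i$ has measure greater than $2^{-L}$ with probability at most $d\,8^{d-1}2^Lv_L\le1/4$.

Fix $u$ such that all corners are null and every $E_i$ has measure at most $2^{-L}$. Let $S$ be the set of centers in $Q_u$. By Theorem \ref{thm:moment} and linear independence, $S$ satisfies the hypothesis of Lemma \ref{lem:comb}. Let $U\ni p$ be the set given by that lemma. It remains to verify Condition 2.

Fix $i$. The $i$th coordinates of the points of $S$ belong to $E_i$, by the definition of a null point. The coordinates of the faces that bound the $(i,L)$-slabs in direction $i$ do not, because the corners of these slabs are null. Put two points of $S$ in the same group if the interval between their $i$th coordinates lies in $E_i$. The groups are consecutive, each lies in one $(i,L)$-slab, and their ranges are disjoint subsets of $E_i$. Each group equals $S\cap\{t<x^{(i)}\le t'\}$ for some $t,t'\in[u^{(i)},u^{(i)}+3/4]\setminus E_i$. The box $Q_u\cap\{t<x^{(i)}\le t'\}$ has null corners, so the group has at least $k$ points. Finally, $U$ is a union of groups, because it contains all points of $S$ in any $(i,L)$-slab that it meets.
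\end{proof}

\begin{lemma}\label{lem:first}
Suppose that $\theta:=2e\Lambda(8eL^2)^d\,n\,2^{-L/\gamma}\le1/2$. For each fixed $u$, the expected number of points of a random design that belong to a $u$-cluster of design points is at most $2^L$.
\end{lemma}

\begin{proof}
Fix $s$, a coordinate $i$, and an integer $1\le m\le sL$. We bound the Lebesgue measure of the $s$-tuples of $i$th coordinates that satisfy Condition 2 and have $H_i=m$.

The occupied dyadic intervals form a binary tree with $m$ non-root vertices and at most $s$ leaves, all at depth $L$. It has at most $m$ internal vertices. It is determined by recording, for each of them in breadth-first order, whether its left child, its right child, or both are present. The answer ``both'' occurs fewer than $s$ times. Padding the record to length $m$, we see that the number of trees is at most
\[
2^m\sum_{j\le s}\binom{sL}{j}\le2^m(eL)^s .
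\]

Fix the tree and consider increasing tuples. There are at most $2^s$ ways to split the tuple into $b\le s/k$ consecutive groups. There are at most $2^s$ ways to assign the groups to the leaves, since this map is monotone and onto. The first point of each group ranges over an interval of length at most $2^{-L}$. The $s-b$ gaps within groups have sum at most $2^{-L}$. These variables range over a set of measure at most $2^{-Ls}/(s-b)!$. To remove the ordering we multiply by $s!$, and $s!/(s-b)!\le s^{s/k}$. The measure in question is therefore at most
\[
2^m(4eL)^s\,s^{s/k}\,2^{-Ls}.
\]

Multiply these bounds over the $d$ coordinates, and sum over the at most $(sL)^d\le(2L)^{ds}$ values of $(H_1,\ldots,H_d)$ allowed by Condition 1. By \eqref{eq:rel}, the probability that $s$ given design points form a $u$-cluster is at most
\[
\Lambda^s(8eL^2)^{ds}s^{ds/k}\,2^{L+L(d-1)s/k-Lds}\le2^L\big(\Lambda(8eL^2)^d\,s\,2^{-L/\gamma}\big)^s .
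\]
Since $s\binom ns\le(2en/s)^s$, the expected number of points in clusters is at most $2^L\sum_{s\ge1}\theta^s\le2^L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:support}]
Take $L=\lceil\gamma\log_2(n(\log n)^{2d+1})\rceil$. Then $\theta=\CalO(1/\log n)$. By \eqref{eq:rel}, $2^L=o(n^\gamma(\log n)^3)$, and so $v_L\ge n^{-\gamma}(\log n)^{-d-3}$ for large $n$.

Call a design point in the central cube \emph{exceptional} if it is a center of some $\phi_a$ with $v(\phi_a)\le v_L$. Let $Z(u)$ be the number of design points that belong to $u$-clusters of design points. By Lemma \ref{lem:shift}, the number of exceptional points is at most twice the average of $Z(u)$ over $u$. By Lemma \ref{lem:first} and Fubini's theorem, this average has expectation at most $2^L$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
With high probability, the central cube contains at least $n/(2^{d+1}\Lambda)$ design points, so at least $cn$ points satisfy the conclusion of Theorem \ref{thm:support}. If $\bA$ is invertible, some term in the expansion of its determinant is non-zero. Hence there is a permutation $\pi$ such that $x_{\pi(j)}$ is a center of $\phi_j$ for every $j$. At least $cn$ basis functions thus have $v(\phi_j)\ge n^{-\gamma}(\log n)^{-d-3}$, which bounds the overlap. By Lemma \ref{lem:compress}, applied to each column, the size is at least $n/(12\Lambda\log n)$ times the overlap.
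\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Take $L=\lceil\log_2(n^{1/d}\log n)\rceil$. Suppose that $\phi_a$ has degree less than $2k$, has a center $p$ in the central cube, and satisfies $v(\phi_a)\le v_L$. The cluster constructed in Lemma \ref{lem:shift} consists of centers of $\phi_a$, so it has only one group in each coordinate. Hence another design point lies within $\ell_\infty$-distance $2^{-L}$ of $p$. The expected number of design points with such a neighbor is at most $\Lambda n^22^{d(1-L)}=o(n)$. As in the proof of Theorem \ref{thm:lower}, with high probability at least $cn$ basis functions have $v(\phi_j)>v_L\ge c\,n^{-1/d}(\log n)^{-d-1}$. Lemma \ref{lem:compress} gives the result.
\end{proof}

\subsection{Construction for Random Designs}

Let $n^{1-\gamma}\le N<n$. We construct $\phi_{N+1}$ by adding to $K(\cdot,x_{N+1})$ kernel functions centered at $x_1,\ldots,x_N$, which we call the \emph{earlier points}. Put
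\[
M=\lfloor(N/\log n)^\gamma\rfloor,\qquad w=1/M,\qquad\lambda=Nw^d,\qquad R_0=(\log n)^2/\lambda .
\]
For large $n$, uniformly in $N$, the integer $M$ is at least a fixed positive power of $n$, and \eqref{eq:rel} gives $1\le\lambda/(w^{(d-1)/k}\log n)\le2^d$. Consequently
\begin{equation}\label{eq:param}
M^{d-1}\lambda^k\ge(\log n)^k,\qquad4\le R_0\le M/2,\qquad\lambda\sqrt{R_0}\le1 .
\end{equation}
Let $\mathcal R$ be the set of those numbers $R_0,R_0^{1/2},R_0^{1/4},\ldots$ that are at least $4$. It has at most $\log_2\log_2n$ elements. Divide $[0,1]^{d-1}$ into $M^{d-1}$ cubes of side $w$. A \emph{tube} is the product of $[0,1]$ with one of these cubes, which is its \emph{cross-section}.

\begin{lemma}\label{lem:tubes}
With high probability, the following statements hold for all $n^{1-\gamma}\le N<n$.
\begin{enumerate}
\item For every $t\in[0,1]$, every tube contains $q$ earlier points whose first coordinates are within $R_0w$ of $t$.
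\item For all $R\in\mathcal R$, $t,t'\in[0,1]$ and $y\in[0,1]^{d-1}$, there are distinct earlier points $p_{rl}$, with $1\le r\le q$ and $0\le l\le q$, that have the following properties for each $r$. The points $p_{r0},\ldots,p_{rq}$ lie in one tube, whose entire cross-section is within $\ell_\infty$-distance $1/R$ of $y$. The first coordinate of $p_{r0}$ is within $\sqrt R\,w$ of $t$. The first coordinates of $p_{r1},\ldots,p_{rq}$ are within $\sqrt R\,w$ of $t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $N$. Both properties are preserved when points are added. A Poisson variable with mean $N/2$ exceeds $N$ with probability at most $e^{-cN}$. At this cost we may replace the earlier points by a Poisson process of intensity at least $N/(2\Lambda)$. Give each point an independent uniform color $(r,l)$. The $qk$ color classes are independent Poisson processes of intensity at least $cN$.

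Divide $[0,1]$ into $M$ intervals of length $w$. For Part 1, enclose $t$ in a union $I$ of $\lfloor R_0\rfloor$ consecutive intervals. The part of a tube over $I$ misses a given color with probability at most $\exp(-c\lambda R_0)=\exp(-c(\log n)^2)$. There are at most $M^d$ choices of the tube and $I$.

For Part 2, enclose $t$ and $t'$ in unions $I$ and $I'$ of $\lfloor\sqrt R\rfloor$ consecutive intervals. Enclose $y$ in a cube $J$ made of $\lfloor M/R\rfloor^{d-1}$ cross-sections. There are at most $M^{d+1}$ choices of $(I,I',J)$. Fix $r$. Call a tube with cross-section in $J$ \emph{good} if it contains a point of color $(r,0)$ over $I$, and a point of each color $(r,1),\ldots,(r,q)$ over $I'$. Since $\lambda\sqrt R\le1$, each tube is good with probability at least $(c\lambda\sqrt R)^k$, independently of the others. The probability that no tube is good is at most
\[
\exp\big(-c\,(M/R)^{d-1}\lambda^kR^{k/2}\big)\le\exp\big(-c(\log n)^k\big),
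\]
by \eqref{eq:param} and $k/2\ge d-1$. A good tube for each $r$ supplies the required points, which are distinct because their colors differ. The total number of events, over all $N$, is polynomial in $n$, so a union bound completes the proof.
\end{proof}

An \emph{$R$-dipole} is a measure $\xi(\delta_{(t,y)}-\delta_{(t',y)})$ on the unit cube with $\xi\in\R^q$ and $|t-t'|\le Rw$. An \emph{atom} is a scalar multiple of $h(p)\delta_p$, where $p$ is an earlier point. By Part 1 of Lemma \ref{lem:small}, we have the following observation.
\begin{itemize}
\item[$(*)$] If $p$ and $p'$ lie in one tube and their first coordinates differ by at most $Rw$, then $\xi(\delta_p-\delta_{p'})$ is the sum of an $R$-dipole and a $w$-small measure.
\end{itemize}

\begin{lemma}\label{lem:step}
Suppose that the conclusions of Lemma \ref{lem:tubes} hold, and let $R\in\mathcal R$. Every $R$-dipole is a sum of $qk$ atoms, $qk$ $\sqrt R$-dipoles, and $qk+q$ measures that are $w$-small.
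\end{lemma}

\begin{proof}
Let the dipole be $\xi(\delta_{(t,y)}-\delta_{(t',y)})$, and take the points $p_{rl}$ from Part 2 of Lemma \ref{lem:tubes}. Any $q$ of the vectors $h(p_{rl})$ form a basis of $\R^q$. We can therefore choose scalar multiples $\xi_{rl}$ of $h(p_{rl})$ such that
\[
\xi=\sum_{r=1}^q\xi_{r0},\qquad\xi_{r0}=\sum_{l=1}^q\xi_{rl}\quad(1\le r\le q).
\]
Let $y_r$ be a point in the cross-section of the $r$th tube. Then
\begin{align*}
\xi_{r0}\big(\delta_{(t,y)}-\delta_{(t',y)}\big)
={}&\xi_{r0}\,\delta_{p_{r0}}-\sum_{l=1}^q\xi_{rl}\,\delta_{p_{rl}}\\
&+\xi_{r0}\big(\delta_{(t,y)}-\delta_{(t',y)}-\delta_{(t,y_r)}+\delta_{(t',y_r)}\big)\\
&+\xi_{r0}\big(\delta_{(t,y_r)}-\delta_{p_{r0}}\big)+\sum_{l=1}^q\xi_{rl}\big(\delta_{p_{rl}}-\delta_{(t',y_r)}\big).
\end{align*}
The first line on the right consists of $k$ atoms. The second is $w$-small by Part 2 of Lemma \ref{lem:small}, because $|t-t'|\,\|y-y_r\|_\infty\le Rw/R$. By $(*)$, each of the $k$ terms in the third line is a $\sqrt R$-dipole plus a $w$-small measure. Summing over $r$ proves the lemma.
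\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assume the conclusions of Lemmas \ref{lem:basic} and \ref{lem:tubes}. For $0\le N<n^{1-\gamma}$, let $\phi_{N+1}=K(\cdot,x_{N+1})$. These functions contribute $\CalO(n^{2-\gamma})$ to the size and $\CalO(n^{1-\gamma})$ to the overlap.

For larger $N$, write $z=x_{N+1}$. Choose earlier points $p_1,\ldots,p_q$ in the tube of $z$ whose first coordinates are within $R_0w$ of that of $z$. Write $h(z)=\sum_l\xi_l$, where $\xi_l$ is a multiple of $h(p_l)$. Then
\[
h(z)\delta_z=\sum_{l=1}^q\xi_l\delta_{p_l}+\sum_{l=1}^q\xi_l(\delta_z-\delta_{p_l}).
\]
By $(*)$, this is a sum of $q$ atoms, $q$ $R_0$-dipoles, and $q$ measures that are $w$-small. Apply Lemma \ref{lem:step} to all dipoles, once for each element of $\mathcal R$ in decreasing order. The dipoles left at the end have length less than $4w$, so they are $4w$-small. The total number of terms is at most $C(qk)^{\log_2\log_2n}\le(\log n)^C$.

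Move the atoms to the left-hand side and apply $\G$. We obtain a function
\[
\phi_{N+1}=K(\cdot,x_{N+1})+\sum_{j\le N}A_{j,N+1}K(\cdot,x_j)
\]
of degree at most $(\log n)^C$. On the unit cube, it vanishes outside $(\log n)^C$ closed boxes of volume at most $4w\le8(\log n/N)^\gamma$. Hence $v(\phi_{N+1})\le N^{-\gamma}(\log n)^C$. By Part 2 of Lemma \ref{lem:basic}, it is non-zero at no more than $nN^{-\gamma}(\log n)^C$ design points. The matrix $\bA$ is upper triangular with unit diagonal, and $\sum_{N=1}^{n}N^{-\gamma}\le Cn^{1-\gamma}$. The theorem follows.
\end{proof}

\subsection{Construction for Arbitrary Designs}

\begin{lemma}\label{lem:pigeon}
There is a constant $C_0$ with the following property. For every design and every subset $Y$ of $N\ge C_0$ design points, there is $a\neq0$ such that $\phi_a$ has at most $k(q^2+1)$ centers, all in $Y$, and is non-zero at no more than $CnN^{-\gamma'}$ design points.
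\end{lemma}

\begin{proof}
Let $\kappa=q+d$, so that $1/\gamma'=d-(d-1)/\kappa$. Put
\[
M=\lfloor(N/C_0)^{\gamma'}\rfloor,\qquad b=\lceil M^{(d-1)/\kappa}\rceil\le M,\qquad t=\lceil n/M\rceil .
\]
Sort the whole design in each coordinate, breaking ties arbitrarily. Cut each of these $d$ orders into at most $M$ \emph{layers} of at most $t$ consecutive points. Group the layers of the first coordinate into at most $2M/b$ \emph{bands} of at most $b$ consecutive layers. In this proof, a \emph{tube} is an intersection of one layer from each of the coordinates $2,\ldots,d$.

For each band and each $i\ge2$, group the layers of coordinate $i$ into consecutive \emph{runs}, closing a run as soon as it contains at least $t$ points of the band. There are at most $b+1$ runs, and each contains fewer than $2t$ points of the band.

The number of pairs of a band and a tube is at most $2M^d/b\le2M^{1/\gamma'}\le2N/C_0$. Within each such pair, split the points of $Y$ into ordered $k$-tuples, leaving at most $q$ points unused. If $C_0$ is large, this gives at least $N/(2k)$ disjoint tuples. The \emph{type} of a tuple consists of its band, the $d-1$ runs of that band that contain its tube, and the first-coordinate layers of its $k$ entries. The number of types is at most
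\[
\frac{2M}{b}(2b)^{d-1}b^k=2^dMb^{\kappa-1}\le2^{d+\kappa}M^{1/\gamma'}\le2^{d+\kappa}N/C_0 .
\]
If $C_0$ is large, there are thus $q^2+1$ tuples of the same type. Denote them by $(p_{r0},\ldots,p_{rq})$, $0\le r\le q^2$, and consider the equations
\begin{equation}\label{eq:rowcol}
\sum_la_{rl}h(p_{rl})=0\ \text{ for every }r,\qquad\sum_ra_{rl}h(p_{rl})=0\ \text{ for every }l .
\end{equation}
The equation for $l=0$ follows from the others. This leaves $q(q^2+1)+q^2=k(q^2+1)-1$ scalar equations in $k(q^2+1)$ unknowns, so there is a non-zero solution. Let $\phi_a=\sum_{r,l}a_{rl}K(\cdot,p_{rl})$.

Let $x$ be a design point that shares no layer with any $p_{rl}$. Give $p_{rl}$ the sign vector $\eps$ in which $\eps_i=1$ exactly when $p_{rl}$ precedes $x$ in the $i$th order. Lemma \ref{lem:rep} applies with this $\eps$, even if there are ties. So $\phi_a(x)=0$ provided that the vectors $a_{rl}h(p_{rl})$ sum to zero over each class of points with a common sign vector. The first sign depends only on $l$, and the other signs depend only on $r$.

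If $x$ is outside the band, the first sign is constant, and the first set of equations in \eqref{eq:rowcol} gives $\phi_a(x)=0$. If $x$ is outside all $d-1$ runs, the other signs are constant, and the second set gives $\phi_a(x)=0$. Therefore $\phi_a$ can be non-zero only at points that share a layer with some $p_{rl}$, or lie in both the band and one of the runs. There are at most $dk(q^2+1)t+2(d-1)t\le CnN^{-\gamma'}$ such points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Start with $Y$ equal to the whole design. While $|Y|\ge C_0$, take the function given by Lemma \ref{lem:pigeon} as the next basis function, and delete one of its centers from $Y$. For each point $p$ that remains at the end, take $K(\cdot,p)$. A deleted point is not a center of any later function. Hence, after its rows are reordered, $\bA$ is triangular with non-zero diagonal. The size is at most $Cn+Cn\sum_{N=1}^nN^{-\gamma'}\le Cn^{2-\gamma'}$.
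\end{proof}

\end{document}
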